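# A short proof of universal approximation for Clifford networks with activation z/(1+|z|)

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearson's approximation theorem states that networks with one hidden layer, weights in a Clifford algebra $R_{0,n}$ and activation function $z/(1+|z|)$ approximate every continuous Clifford valued function uniformly on a cube. The original argument goes through Clifford modules, Clifford valued measures and the Fourier transform.

This paper gives a direct proof. A partial fraction expansion yields explicit networks that converge to an exponential, and the Stone–Weierstrass theorem does the rest. The proof covers every signature $R_{p,q}$, every compact domain, every activation $z/(c+|z|/r)$ with $c,r>0$, and both orders of weight multiplication. The output weights can be taken to be real.

## 1 Introduction

Georgiou and Koutsougeras [GK92] proposed a complex activation function which squashes the modulus of its argument and keeps the direction. Pearson [Pea03] used it in networks over Clifford algebras and stated that these networks are universal approximators. Following Cybenko [Cyb89], he first shows that continuous *discriminating* functions give density (his Theorem 3), and then argues that $z/(1+|z|)$ is discriminating (his Theorem 4).

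Most other approximation theorems for such networks concern *split* activations, which act on each real component separately [AFRX95, AFMX97, BS01, VVV24]. They do not apply here, because the denominator $1+|z|$ couples all the components. Voigtlaender's characterization of universal activations [Voi23] does include this function, but only over the complex numbers. Activations that rescale a vector according to its length are also treated in [GLW21], for deep networks with real weight matrices.

The proof below puts the denominator to use. Rescaling the input of a neuron gives $w/(t+|w|)$ for any $t>0$. By partial fractions, a sum of $m$ such neurons multiplies their denominators together, and so comes close to $w/|w|^m$. At $w=1-z/m$ this tends to the exponential of the scalar part of $z$, by the familiar limit $(1-s/m)^{-m}\to \exp(s)$.

Sections 2 and 3 fix the notation. Section 4 contains the proof and recovers Pearson's two statements about discriminating functions. Section 5 compares the argument with earlier ones and credits its ingredients.

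## 2 Clifford algebras

Let $\mathcal A=R_{p,q}$ be the real associative algebra with anticommuting generators $e_1,\dots,e_{p+q}$, of which $p$ have square $1$ and $q$ have square $-1$. It has a basis of ordered products $e_A$, indexed by the subsets $A$ of $\{1,\dots,p+q\}$, with $e_\emptyset=1$ and

$$e_Ae_B=\pm e_{A\triangle B},$$

where $\triangle$ is symmetric difference. The components and the norm of a Clifford number are written

$$z=\sum_A[z]_Ae_A,\qquad |z|=\Big(\sum_A[z]_A^2\Big)^{1/2}.$$

Multiplication on either side can move any component to any position:

$$[e_{A\triangle B}\,z]_B=\pm[z]_A,\qquad [z\,e_{A\triangle B}]_B=\pm[z]_A, \tag{1}$$

with signs independent of $z$. Take real linear combinations of these identities. For every $B$ and every real linear form $\ell:\mathcal A^N\to\mathbb R$, this gives $y_i,y_i'\in\mathcal A$ such that

$$\ell(x)=\Big[\sum_{i=1}^N y_ix_i\Big]_B=\Big[\sum_{i=1}^N x_iy_i'\Big]_B\qquad\text{for all }x\in\mathcal A^N. \tag{2}$$

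## 3 Metric space theory for approximation

Throughout, $K$ is a nonempty compact subset of $\mathcal A^N$. The space $C(K;\mathcal A)$ of continuous functions carries the norm $\sup_{x\in K}|g(x)|$, and density refers to this norm. The density proof quotes one theorem [Rud76, Theorem 7.32].

**Theorem 1 (Stone–Weierstrass)** *A subalgebra of $C(K;\mathbb R)$ that contains the constants and separates the points of $K$ is dense.*

## 4 The approximation result

A network with $N$ inputs, $M$ hidden neurons and activation $f:\mathcal A\to\mathcal A$ is a function

$$\Phi(x)=\sum_{j=1}^M\alpha_j\, f\Big(\sum_{i=1}^N y_{ij}x_i+\theta_j\Big),\qquad \alpha_j,\,y_{ij},\,\theta_j\in\mathcal A. \tag{3}$$

The number $M$ is arbitrary. Density is first reduced to a property of $f$, and this property is then checked for the activation in question.

**Definition 1** *A continuous function $f:\mathcal A\to\mathcal A$ generates exponentials if, for every $B$, the function $z\mapsto\exp([z]_B)\,e_B$ is the limit, uniformly on bounded sets, of finite sums*

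$$\sum_j\alpha_j f(\lambda_jz+\theta_j),\qquad \alpha_j,\lambda_j\in\mathbb R,\quad\theta_j\in\mathcal A. \tag{4}$$

**Theorem 2** *If $f$ generates exponentials, then the networks (3) with real $\alpha_j$ are dense in $C(K;\mathcal A)$.*

**Proof:** The closure $S$ of these networks is a real vector space. Given $B$ and a real linear form $\ell$, choose $y_i$ as in (2) and substitute $z=\sum_i y_ix_i$, which is bounded on $K$. The sums (4) become networks, so $\exp(\ell)\,e_B\in S$.

The real span of the functions $\exp(\ell)$ is an algebra, contains $1$ and separates points. By Theorem 1, $he_B\in S$ for every $h\in C(K;\mathbb R)$. Summing over $B$ gives $S=C(K;\mathcal A)$. ∎

**Theorem 3 (Universal approximation)** *For all $c,r>0$ the function*

$$f(z)=\frac{z}{c+|z|/r} \tag{5}$$

*generates exponentials. Hence, for every $\mathcal A=R_{p,q}$ and every compact $K\subset\mathcal A^N$, the networks (3) with this activation are dense in $C(K;\mathcal A)$, even with real output weights.*

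**Proof:** For $m\ge2$ and $1\le j\le m$ put $t_j=j/m^3$ and $a_j=\prod_{k\ne j}(t_k-t_j)^{-1}$. For $t>0$ and $w\in\mathcal A$ we have $f(crw/t)=rw/(t+|w|)$. The partial fraction expansion of $1/\prod_j(t_j+s)$, evaluated at the real number $s=|w|$, therefore gives

$$\sum_{j=1}^m\frac{a_j}{r}\,f\Big(\frac{cr}{t_j}\,w\Big)=w\sum_{j=1}^m\frac{a_j}{t_j+|w|}=\frac{w}{\prod_{j=1}^m(t_j+|w|)}. \tag{6}$$

Take $w=e_B-z/m$, so that the left side has the form (4). Let $m\to\infty$ with $|z|\le R$; the implied constants below depend only on $R$. Since

$$|w|=\Big(1-\frac{2[z]_B}{m}+\frac{|z|^2}{m^2}\Big)^{1/2}=1-\frac{[z]_B}{m}+O(m^{-2})$$

and $0<t_j\le m^{-2}$, each of the $m$ factors in the last denominator of (6) has logarithm $-[z]_B/m+O(m^{-2})$. So (6) equals

$$\Big(e_B-\frac zm\Big)\exp\big([z]_B+O(m^{-1})\big)=\exp([z]_B)\,e_B+O(m^{-1}).$$

Thus $f$ generates exponentials, and Theorem 2 applies. ∎

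Pearson's approximation theorem is the case where $p=0$, $c=r=1$ and $K$ is a cube.

Theorems 2 and 3 also hold for networks that multiply by their weights on the right. One substitutes $z=\sum_i x_iy_i'$ from (2) in the proof of Theorem 2. The numbers $\alpha_j$ and $\lambda_j$ are real, so nothing else changes.

### 4.1 Discriminating functions

The proof of universal approximation is now complete. This subsection only translates it into the language of [Pea03].

An $\mathcal A$-valued measure on $K$ is a sum $\mu=\sum_B\mu_Be_B$ with finite signed Borel measures $\mu_B$. Integration is defined by

$$\int g\,d\mu=\sum_{A,B}e_Ae_B\int[g]_A\,d\mu_B .$$

**Definition 2** *A continuous $f:\mathcal A\to\mathcal A$ is discriminating on $K$ if $\mu=0$ is the only such measure with*

$$\int_K f\Big(\sum_i y_ix_i+\theta\Big)\,d\mu(x)=0\qquad\text{for all }y_i,\theta\in\mathcal A. \tag{7}$$

Cybenko's duality argument [Cyb89] can be run here with two classical facts about real spaces [Rud87, Chapters 5 and 6]. A subspace of a normed space is dense exactly when no nonzero bounded linear functional vanishes on it (Hahn–Banach). Integration identifies the finite signed Borel measures on $K$ with the bounded linear functionals on $C(K;\mathbb R)$ (Riesz).

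**Theorem 4** *A continuous $f$ is discriminating on $K$ if and only if the networks (3), with $\alpha_j\in\mathcal A$, are dense in $C(K;\mathcal A)$. In particular the function (5), with $c,r>0$, is discriminating on every compact $K$.*

**Proof:** Put

$$T_\mu(g)=\Big[\int g\,d\mu\Big]_\emptyset=\sum_Ae_A^2\int[g]_A\,d\mu_A .$$

Since $e_A^2=\pm1$, the Riesz theorem shows that $\mu\mapsto T_\mu$ is a linear bijection onto the real dual of $C(K;\mathcal A)$. For $\alpha\in\mathcal A$ we have $T_\mu(\alpha g)=[\alpha\int g\,d\mu]_\emptyset$. By (1), this vanishes for all $\alpha$ exactly when $\int g\,d\mu=0$. So (7) holds exactly when $T_\mu$ vanishes on every network, and Hahn–Banach gives the equivalence. The last assertion follows from Theorem 3. ∎

This contains both Theorem 3 and Theorem 4 of [Pea03].

## 5 Relation to earlier proofs

The argument in [Pea03] imports Hahn–Banach and Riesz theorems for Clifford modules from [BDS82]. It then uses bounded convergence to pass to half-spaces, and ends with uniqueness of the Fourier transform of a measure. Theorems 2 and 3 above need none of these steps.

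The passage to half-spaces also has a gap. Equation (61) of that paper takes the limit of $[f(\lambda z)]_A$ as $\lambda\to\infty$ to be the sign of $[z]_A$. For $f(z)=z/(1+|z|)$ and $z\neq0$ the limit is in fact $[z]_A/|z|$. At $z=1+e_1$, for example, the scalar component tends to $1/\sqrt2$. Theorem 4 above shows that the conclusion drawn there is nevertheless true.

Voigtlaender's theorem [Voi23] treats far more activations over $\mathbb C$, using mollification, Wirtinger derivatives and Weyl's lemma before applying Stone–Weierstrass. It implies that every bounded, continuous, nonconstant complex activation is universal. That statement does not extend to all Clifford algebras. In $R_{0,3}$ one has $e_{123}^2=1$, so every network (3) with the activation $z(1+e_{123})/(1+|z|)$ satisfies $\Phi(x)(1-e_{123})=0$ and cannot approach the constant $1$.

Several ingredients of the present proof are standard.

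- Stone–Weierstrass was applied to networks in [HSW89], and the density of sums of exponentials of linear forms is classical; see [DS84].
- The representation (2) appears for quaternions in [AFMX97, Lemma 3.1] and for non-degenerate algebras in [VVV24, Lemma 1].
- The left side of (6) is, up to a constant factor, a divided difference in a scale parameter. It is thus related to the method of differentiating with respect to a weight to obtain monomials [LLPS93, PW22, Voi23].

The contribution here is the closed form (6) together with the choice $w=e_B-z/m$. These produce an exponential and remove the unwanted components in a single limit. I know of no earlier use of this construction.

## 6 Conclusion and further work

For the activation $z/(c+|z|/r)$ with $c,r>0$, universal approximation on compact sets over any $R_{p,q}$ follows from one algebraic identity, one elementary limit and the Stone–Weierstrass theorem. The construction approximates each function $\exp(\ell)\,e_B$ on $K$ to within $O(1/m)$ using $m$ neurons, with a constant depending on $\ell$ and $K$. Its output weights are large, since $|a_j|=m^{3(m-1)}/((j-1)!\,(m-j)!)$, so it is not proposed as a numerical method. The rates attainable with weights of moderate size are not addressed here.
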